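# Optimal inverse maps for stratified sampling in derivative-free stochastic optimization with unbounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stratified trust-region method of Amici, Shashaani and Jain (2026) samples a $q$-dimensional input by passing a uniform grid of equally sampled strata through one fixed map. For unbounded inputs, their variance bounds are of order $n^{-1-1/q}$ or worse and require independent components. We determine how much a different map can gain when $q\ge2$. No homeomorphism onto $\mathbb R^q$ gives a coercive integrand variance $O(n^{-1-1/q}\log^{-2-\delta}n)$ with $\delta>0$. If the input density is locally bounded above and away from zero on $\mathbb R^q$ and has tail index $r>2$, the best variance exponent over homeomorphisms, for Lipschitz integrands, is exactly $1+\min\{1/q,1-2/r\}$, whatever the dependence. For independent exponential inputs and for smooth strongly log-concave inputs, we find the exact logarithmic threshold. For these inputs, omitting a null set from the range of the map raises the exponent to $1+2/q$. For certain other smooth densities, not even a discontinuous map improves on $1+1/q$.

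*Keywords:* Stochastic optimization, Stratified sampling, Trust-region optimization, Lower bounds, Optimal transport, Heavy tails.

## 1 Introduction

Trust-region methods for noisy objectives, such as ASTRO-DF (Shashaani et al., 2018; Ha et al., 2025), spend most of their effort estimating function values. Amici et al. (2026) reduce this effort with a stratified variant, SASTRO-DF. They divide the unit cube into equal cells, sample every cell equally, and apply an inverse map $\mu^{-1}$ to obtain the input distribution.

When $\mu^{-1}$ has bounded gradient, $n$ samples give variance $O(n^{-1-2/q})$, the classical optimal order (Bakhvalov, 1959; Haber, 1966). For unbounded inputs with independent components, their Theorem 15 gives $n^{-1-1/q}$ at best, and less for exponentially growing integrands. The loss arises in the boundary strata (see also Asmussen and Glynn, 2007, Chapter V.7). These bounds are computed for the Rosenblatt (1952) transformation. However, their Assumption 5 admits any continuous bijection that is smooth almost everywhere in both directions, such as a normalizing flow. In this work we optimize over this freedom.

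The closest earlier results concern two different questions.

- If the strata are redesigned for each $n$, results on uniform quantization give the exponent $1+\min\{2/q,1-2/r\}$ for $q\ge3$ and tail index $r$ (Chevallier, 2018; see also Quattrocchi, 2024). He and Owen (2016) reach $1+2/q$ on the cube by stratifying along a space-filling curve. Neither approach uses a fixed homeomorphism.
- Cornish et al. (2020) and Tam et al. (2026) show that mismatched supports or tails force large derivatives in generative maps. Large derivatives alone do not determine the variance of a stratified estimator.

We know of no earlier lower bound on this variance that covers every homeomorphism.

### 1.1 Applications

The financial models that motivate SASTRO-DF have unbounded, dependent and often heavy-tailed inputs. Amici et al. (2026) treat dependence through factor representations, which increase $q$, and leave heavy tails open. Our general construction handles both in the original dimension. The lower bounds also apply to learned flows, which Lorek et al. (2026) combine with stratification, whenever a fixed flow is used with a uniform grid and equal allocation.

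Section 2 collects the tools. Section 3 contains the lower bounds, the constructions and the resulting sample complexity. Section 4 describes a map in closed form, and Section 5 concludes.

### 1.2 Problem Statement

The objective is $f(\theta)=\mathbb E[F(\theta,X)]$ with $\theta\in\mathbb R^d$. The law of $X$ does not depend on $\theta$, and we omit $\theta$ until Section 3.4. Throughout, $q\ge2$ and one of the following holds:
$$\mathcal X=\mathbb R^q,\quad \mathcal U=(-1,1)^q,\qquad\text{or}\qquad \mathcal X=[0,\infty)^q,\quad \mathcal U=[0,1)^q .$$
The second cube is the half-open cube of Amici et al. (2026), reflected. Let $U$ be uniform on $\mathcal U$.

**Definition 1.** A *sampling map* is a measurable $T:\mathcal U\to\mathcal X$ such that $T(U)$ has the law of $X$. It is *admissible* if it is a homeomorphism onto $\mathcal X$, and we then write $\mu=T^{-1}$. A density is *regular* if it and its reciprocal are bounded on bounded subsets of $\mathcal X$. A *gauge* is a nondecreasing unbounded function $\omega:[1,\infty)\to[1,\infty)$.

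Fix $\bar n\ge1$. Divide $\mathcal U$ into $l^q$ equal cubes, draw $\bar n$ independent uniform points in each, and average $F\circ T$ over the $n=\bar nl^q$ points. Let $v_n$ be the variance of this unbiased estimator. We ask how fast $v_n$ can decay when one map serves all $l$.

### 1.3 Our Contributions

1. **Lower bounds.** Every admissible map has exponent at most $1+1/q$ on every coercive integrand, and heavy tails impose a second limit (Theorem 4). For some smooth sub-Gaussian product densities, $1+1/q$ is a limit for all sampling maps (Theorem 6).
2. **A matching construction.** For every regular density with tail index above two, admissible maps approach the smaller of these limits on Lipschitz integrands (Theorem 7, Corollary 8). This removes the independence assumption and improves the exponential-growth rate of Amici et al. (2026).
3. **The exact threshold.** For independent exponential inputs and smooth strongly log-concave inputs, and integrands with polynomially bounded gradient, an integral test decides which logarithmic factors are attainable. Giving up surjectivity on a null set restores the exponent $1+2/q$ (Theorem 10).

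The lower bounds hold for infinitely many $n$ and concern this estimator. They do not cover unequal allocation or maps that change with $n$, and they are not oracle lower bounds for optimization.

## 2 Preliminaries

We write $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|$ for the Euclidean, $\ell_1$ and maximum norms. Constants $C$ never depend on $l$, $n$ or $u$. Let
$$\rho(u)=1-\max_i|u_i|,\qquad \sigma(u)=1-\min_i|u_i| .$$
Thus $\rho$ is the distance to the faces missing from $\mathcal U$, and $\sigma\ge\rho$ is the distance to the nearest corner $(\pm1,\dots,\pm1)$. For a scalar or vector function $g$, let $E_lg$ be its average on each cell, and put
$$V_l(g)=\mathbb E|g(U)-E_lg(U)|^2 .$$
Independence of the sampled points gives $v_n=V_l(F\circ T)/n$.

**Lemma 2.** (i) If $\Lambda$ is Lipschitz, then $V_l(\Lambda\circ g)\le\operatorname{Lip}(\Lambda)^2V_l(g)$.

(ii) If $g$ is locally Lipschitz and square integrable, then
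$$V_l(g)\le C\int_{\mathcal U}\min\{\rho,1/l\}^2|\nabla g|^2 .$$

*Proof.* A variance is half the mean squared distance between two independent copies, which gives (i). For (ii), the inequality of Boas and Straube (1988) states that on a cube $Q$, with $g_Q$ the mean of $g$,
$$\int_Q|g-g_Q|^2\le C_q\int_Q\operatorname{dist}(u,\partial Q)^2|\nabla g|^2 .$$
Sum this over the cells. ∎

The *Brenier map* between two densities is the almost everywhere unique gradient of a convex function that transports the first to the second (Brenier, 1991; McCann, 1995). We use the following known results.

**Theorem 3.**

(i) (Cordero-Erausquin and Figalli, 2019, Corollary 5.) Let the source density live on an open convex set $\Omega$ and the target density on $\mathbb R^q$. Suppose both are bounded above and away from zero on bounded subsets of their domains. Then the Brenier map is a homeomorphism from $\Omega$ onto $\mathbb R^q$. It is a $C^1$ diffeomorphism if both densities are locally Hölder.

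(ii) (Ibid., Theorem 1.) Let the source be an open set with null boundary and the target a ball. If both densities are locally Hölder and bounded above and away from zero, the Brenier map is a $C^1$ diffeomorphism onto its image.

(iii) (Caffarelli, 2000.) The Brenier map from the standard Gaussian to a density $e^{-W}$ with $\nabla^2W\succeq cI$, $c>0$, is Lipschitz.

## 3 The Optimal Inverse Map

### 3.1 Lower Bounds on the Variance

The first theorem rests on dyadic forms of two classical arguments: the limiting trace theorem for Besov spaces (Peetre, 1975) and the Sobolev embedding.

**Theorem 4.** Let $\mathbb E F(X)^2<\infty$.

(i) If $T$ is admissible and $F(x)\to\infty$ as $|x|\to\infty$, then
$$\sum_{j\ge0}\bigl(2^jV_{2^j}(F\circ T)\bigr)^{1/2}=\infty. \tag{1}$$
In particular, for every $\delta>0$, we have $v_n\ge n^{-1-1/q}(\log n)^{-2-\delta}$ for infinitely many $n$.

(ii) If some sampling map has $v_n=O(n^{-1-\beta})$ with $0<\beta<1$, then
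$$\mathbb P(|F(X)|>t)=O\bigl(t^{-2/(1-\beta)}\bigr).$$

*Proof.* Put $g=F\circ T$ and $g_j=E_{2^j}g$.

**Case (i).** Let $S_j$ be the union of the cells of the $2^j$-grid that touch the face $\{u_1=1\}$, and let $m_j$ be the mean of $g$ on $S_j$. For each $R$, the set $\mu(\{x\in\mathcal X:|x|\le R\})$ is a compact subset of $\mathcal U$. It therefore misses $S_j$ for large $j$. Hence $m_j\to\infty$.

The slab $S_{j+1}$ has probability $2^{-j-1}$ and contains exactly half of every cell of $S_j$. So $g_j$ has mean $m_j$ on $S_{j+1}$. By the Cauchy–Schwarz inequality,
$$|m_{j+1}-m_j|=2^{j+1}\bigl|\mathbb E[(g-g_j)1_{S_{j+1}}]\bigr|\le\bigl(2^{j+1}V_{2^j}(g)\bigr)^{1/2}.$$
Summation gives (1). If the final assertion failed, the terms of (1) would be $O(j^{-1-\delta/2})$, a contradiction.

**Case (ii).** The function $g_{j+1}-g_j$ is constant on cells of probability $2^{-(j+1)q}$, and its second moment is at most $V_{2^j}(g)\le C2^{-jq\beta}$. Its supremum is therefore at most $C2^{jq(1-\beta)/2}$. Summing over $j<J$ gives $\sup|g_J|\le t_J:=C2^{Jq(1-\beta)/2}$. By Chebyshev's inequality,
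$$\mathbb P(|g|>2t_J)\le V_{2^J}(g)/t_J^2\le C2^{-Jq}\le Ct_J^{-2/(1-\beta)} .$$
The sequence $t_J$ is geometric, so the bound extends to all large $t$. ∎

**Remark 5.** Part (i) uses only the continuity of $\mu$. When $\mathbb EF(X)^6<\infty$, it also describes typical errors. The sixth moments of the centered summands of the estimator add up to $O(n^{-5})$, which is $o(v_n^3)$ along the sample sizes in (i). By Lyapunov's theorem, the error divided by $\sqrt{v_n}$ is asymptotically standard normal along these sizes.

For some inputs, discontinuous maps do not help either.

**Theorem 6.** For every gauge $\omega$ there is a smooth positive density on $\mathbb R^q$, with independent sub-Gaussian components, such that every sampling map satisfies
$$v_n\ge n^{-1-1/q}/\omega(n)$$
for $F(x)=x_1$ and infinitely many $n$.

*Proof.* We first show that every measurable $\chi:\mathcal U\to\{0,1\}$ satisfies
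$$\operatorname{Var}\chi(U)\le C_q\,l\,\bigl(V_l(\chi)+V_{l+1}(\chi)\bigr). \tag{2}$$
Let $\chi'$ and $\chi''$ take the majority value of $\chi$ on each cell of the $l$-grid and the $(l+1)$-grid. Then $\mathbb E|\chi-\chi'|\le2V_l(\chi)$ and $\mathbb E|\chi-\chi''|\le2V_{l+1}(\chi)$.

Consider a line parallel to an axis, rescaled to $[0,1]$, on which $\chi'$ is not constant. Choose a jump $j/l$ of $\chi'$ that maximizes $\xi=\min\{j,l-j\}/l$. Then $\chi'$ is constant on $(\xi,1-\xi)$, so its variance on the line is at most $2\xi$.

The jump divides the interval $(\frac j{l+1},\frac{j+1}{l+1})$ into two pieces of length at least $\xi/(l+1)$. Since $\chi''$ is constant on this interval, it differs from $\chi'$ on one piece. The Efron–Stein inequality now gives
$$\operatorname{Var}\chi'\le2q(l+1)\,\mathbb E|\chi'-\chi''| .$$
Together with $\operatorname{Var}\chi\le2\operatorname{Var}\chi'+2\mathbb E|\chi-\chi'|$, this proves (2).

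Let $Z$ be standard normal and, for $k\ge1$, put $p_k=\frac12\mathbb P(4k+2\le Z\le4k+3)$. Choose increasing integers $l_k$ with $\omega(l_k)\ge k/p_k$, and put $\varepsilon_k=p_k/(kl_k)$. Take a smooth function $h$ with values in $(0,1]$ such that:

- $h=1$ on $(-\infty,0]$ and on every $[4k+2,4k+3]$;
- $h\le\varepsilon_k$ on $[4k,4k+1]$.

Give $X_1$ the density proportional to $h(x)e^{-x^2/2}$, and let the other components be independent standard normals.

For any sampling map, $\chi_k=1\{T_1>4k\}$ has variance at least $p_k$. It agrees with the 1-Lipschitz function $\min\{1,(T_1-4k)_+\}$ of $T_1$ outside an event of probability at most $2\varepsilon_k$. Hence $V_l(\chi_k)\le2V_l(T_1)+4\varepsilon_k$. For large $k$, (2) gives
$$V_{l_k}(T_1)+V_{l_k+1}(T_1)\ge\frac{p_k}{Cl_k}\ge\frac{k}{Cl_k\,\omega(l_k)} .$$
Since $k\to\infty$ and $\omega$ is nondecreasing, the claim follows. ∎

### 3.2 A Map for General Distributions

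Boundary strata cannot all be avoided, but nearly all of the tail mass can be placed near the corners of the cube. We first deform the input so that its large values almost always have coordinates of comparable size. A Brenier map assigns such values to the corners.

Monotonicity has been used before to bound the growth of Brenier maps (e.g., Colombo and Fathi, 2021) and their total variation (Alberti and Ambrosio, 1999). The deformation and the resulting corner estimate are the new steps.

**Theorem 7.** Let $X$ have a regular density with $\mathbb P(|X|>t)=O(t^{-r})$, $r>2$. Put $\beta=1-2/r$ and let $\omega$ be a gauge. There is an admissible map such that, for every Lipschitz $F$ and $n\ge2$,
$$v_n\le C\operatorname{Lip}(F)^2\cdot\begin{cases}n^{-1-\beta}&\text{if }\beta<1/q,\\ n^{-1-1/q}\log n&\text{if }\beta=1/q,\\ n^{-1-1/q}\,\omega(n)&\text{if }\beta>1/q,\end{cases}$$
with $C$ independent of $F$. If the density is locally Hölder outside a closed null set, then $T$ and $T^{-1}$ are $C^1$ outside closed null sets.

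*Proof.* Suppose first that $\mathcal X=\mathbb R^q$. If $\beta\le1/q$, replace $\omega(t)$ by $1+\log t$. The function
$$\varpi(t)=\inf_{1\le s\le t}\bigl\{\omega(s)^{1/2}+\log(t/s)\bigr\}$$
is a gauge with $\varpi^2\le\omega$ and $\varpi(2t)\le\varpi(t)+1$. Choose $\rho_k\in(0,1)$ with $\varpi(1/\rho_k)\ge2^k$ for $k\ge0$.

**Step 1: the deformation.** Let $\vartheta:[0,\infty)\to(0,\frac12]$ be nonincreasing, constant on $[0,1]$, and affine on every $[2^k,2^{k+1}]$. Define
$$\Psi_i(y)=\operatorname{sgn}(y_i)\max\bigl\{2|y_i|-\|y\|,\ \vartheta(\|y\|)\,|y_i|\bigr\}.$$
For $t>0$, the function $s\mapsto\max\{2s-t,\vartheta(t)s\}$ is an increasing bijection of $[0,t]$, with inverse $s\mapsto\min\{(s+t)/2,s/\vartheta(t)\}$. Thus $\Psi$ is a locally bi-Lipschitz homeomorphism of $\mathbb R^q$ that preserves $\|\cdot\|$ and all signs. It is globally Lipschitz because $t|\vartheta'(t)|\le2$. The vector $Y=\Psi^{-1}(X)$ has a regular density, and $\|Y\|=\|X\|$.

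Call $y$ *balanced* if $\min_i|y_i|\ge\|y\|/2$. If $Y$ is unbalanced and $2^k\le\|Y\|<2^{k+1}$, then $\min_i|X_i|\le2^k\vartheta(2^k)$. The coordinate hyperplanes have probability zero. We can therefore choose the values $\vartheta(2^k)$ successively so small that
$$\mathbb P(Y\text{ is unbalanced},\ \|Y\|\ge2^k)\le\Bigl(\frac{\rho_k}{32q}\Bigr)^q\qquad\text{for all }k\ge0. \tag{3}$$
Let $G=\nabla\varphi$ be the Brenier map from $U$ to $Y$, and put $T=\Psi\circ G$. By Theorem 3(i), $T$ is admissible.

**Step 2: the corner estimate.** We claim that
$$\|G(u)\|\le C\,B(u),\qquad B(u):=\sigma(u)^{-q/r}+\varpi(1/\rho(u)). \tag{4}$$
Let $y=G(u)\ne0$. Suppose that $|y_i|\ge\|y\|/2$ and $0<\xi\le1-|u_i|$. Let $K$ consist of the $u'\in\mathcal U$ with
$$\xi/2<\operatorname{sgn}(y_i)(u_i'-u_i)<\xi,\qquad |u_j'-u_j|<\xi/(8q)\quad(j\ne i).$$
For $u'\in K$ we have $\langle y,u'-u\rangle\ge\|y\|\xi/8$ and $|u'-u|_1\le2\xi$. Monotonicity of $G$ gives $\langle G(u'),u'-u\rangle\ge\langle y,u'-u\rangle$. Consequently,
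$$\|G\|\ge\|y\|/16\ \text{ on }K,\qquad \mathbb P(U\in K)\ge\Bigl(\frac{\xi}{16q}\Bigr)^q. \tag{5}$$

If $y$ is balanced, every index $i$ is allowed, so we may take $\xi=\sigma(u)$. Then (5) and the tail assumption give $\sigma(u)^q\le C\|y\|^{-r}$. That is,
$$\|G(u)\|\le C\sigma(u)^{-q/r}\qquad\text{whenever }G(u)\text{ is balanced}. \tag{6}$$

For general $y$, choose $i$ with $|y_i|=\|y\|$ and take $\xi=\rho(u)/2$. On $K$ we have $\sigma\ge\sigma(u)/2$. If some point of $K$ has a balanced image, (5) and (6) give (4).

Otherwise all of $G(K)$ is unbalanced. We may assume that $2^k\le\|y\|/16<2^{k+1}$ for some $k\ge0$, since (4) is trivial when $\|y\|<16$. Comparing (3) with (5) gives $\rho(u)\le\rho_k$. Hence $\|y\|\le32\varpi(1/\rho(u))$, which proves (4).

**Step 3: the variance.** Let $l\ge3$ and $h=2/l$. Call a cell *outer* if it touches $\partial\mathcal U$, and *inner* otherwise. By (4), the outer cells contribute at most $C\int_{\{\rho\le h\}}B^2$ to $V_l(G)$.

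For an inner cell $Q$, let $J_i(Q)\ge0$ be the integral of $G_i$ over its upper $i$-th face minus the integral over its lower $i$-th face. If $\varphi$ is smooth, then $|\nabla^2\varphi|\le\Delta\varphi$ by convexity, and $\int_Q\Delta\varphi=\sum_iJ_i(Q)$. The $L^1$ Poincaré inequality then gives
$$\int_Q|G-G_Q|^2\le C\sup_Q\|G\|\int_Q|G-G_Q|\le Ch\sup_Q\|G\|\sum_iJ_i(Q).$$
This extends to our $\varphi$ by mollification, since $G$ is continuous.

Let $\mathcal R$ be a maximal row of inner cells in direction $i$. The sum of $J_i$ over $\mathcal R$ telescopes and is at most $2h^{q-1}\sup_{\mathcal R}\|G\|$. The inner cells therefore contribute at most
$$C\sum_{\mathcal R}h^q\sup_{\mathcal R}B^2,$$
where the sum runs over the rows in all directions.

Let $Q_{\mathcal R}$ be the outer cell at the upper end of $\mathcal R$. For $u\in\mathcal R$ and $u'\in Q_{\mathcal R}$, we have $\rho(u')\le h\le\rho(u)$ and $\sigma(u')\le2\sigma(u)$. Hence $B(u)\le CB(u')$. Each outer cell is used at most once per direction, so
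$$V_l(G)\le C\int_{\{\rho\le h\}}B^2. \tag{7}$$

Dyadic decomposition in $\rho$ gives
$$\int_{\{\rho\le h\}}\varpi(1/\rho)^2\le C\sum_{k\ge0}2^{-k}h\,(\varpi(1/h)+k+1)^2\le Ch\,\omega(l).$$
The set $\{\sigma\le s,\ \rho\le h\}$ has volume at most $Cs^{q-1}\min\{s,h\}$. Therefore
$$\int_{\{\rho\le h\}}\sigma^{-2q/r}\le C\sum_{s=2^{-k}\le1}s^{q\beta-1}\min\{s,h\}.$$
This is $O(h^{q\beta})$, $O(h\log l)$ or $O(h)$ according as $q\beta<1$, $q\beta=1$ or $q\beta>1$. Lemma 2(i), applied to $F\circ\Psi$, now gives the stated bounds.

**Step 4: smoothness and the orthant.** The map $\Psi$ is a smooth local diffeomorphism outside a closed null set. Under the Hölder hypothesis, the density of $Y$ is thus locally Hölder on an open set of full measure. For each ball $D$ compactly contained in that set, the restriction $G:G^{-1}(D)\to D$ is a Brenier map. Theorem 3(ii) shows that it is a $C^1$ diffeomorphism.

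If $\mathcal X$ is the orthant, give the components of $X$ independent random signs and apply the construction on $\mathbb R^q$. By uniqueness, $G$ commutes with the coordinate reflections. Comparing $u$ with its $i$-th reflection, monotonicity and injectivity show that $G_i(u)$ has the sign of $u_i$. So $T$ restricts to an admissible map on $[0,1)^q$. By symmetry, $V_l$ of the restriction equals $V_{2l}(T)$. ∎

We now allow growing integrands. For a smooth nondecreasing $w\ge1$, let $\mathcal F_w$ be the class of $C^1$ functions with $\|\nabla F(x)\|\le w(|x|_1)$. Let $\alpha^*$ be the supremum of the $\alpha$ for which some admissible map has $\sup_{F\in\mathcal F_w}v_n=O(n^{-\alpha})$.

**Corollary 8.** Let $X$ have a regular density.

(i) If $w\equiv1$ and the tail index $r=\sup\{p:\mathbb E|X|^p<\infty\}$ exceeds two, then
$$\alpha^*=1+\min\{1/q,\ 1-2/r\}.$$
Moreover, for $0<\beta<1/q$, the order $n^{-1-\beta}$ is attainable if and only if $\mathbb P(|X|>t)=O(t^{-2/(1-\beta)})$.

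(ii) If $w(|X|_1)|X|$ has moments of all orders, then $\alpha^*=1+1/q$.

(iii) If the components are independent exponentials of rate $\kappa$, and $w(t)=e^{bt}$ with $0<2b<\kappa$, then
$$\alpha^*=1+\min\{1/q,\ 1-2b/\kappa\}.$$

*Proof.* The map $H(x)=w(|x|_1)x$ is a locally bi-Lipschitz homeomorphism of $\mathcal X$. Suppose $|x'|_1\le|x|_1$, and write $w,w'$ for the two weights. Then
$$(w-w')|x'|_1\le w|x|_1-w'|x'|_1\le|H(x)-H(x')|_1 .$$
It follows that, for $F\in\mathcal F_w$,
$$|F(x)-F(x')|\le w|x-x'|_1\le2|H(x)-H(x')|_1 .$$
So the functions $F\circ H^{-1}$ are uniformly Lipschitz. Apply Theorem 7 to $H(X)$ and compose the resulting map with $H^{-1}$. In (iii), $|X|_1$ has a gamma law, so $H(X)$ has moments of every order below $\kappa/b$. This proves the attainability statements.

For the converses, apply Theorem 4. In (i) and (ii), use $F(x)=(1+|x|^2)^{1/2}$. In (iii), use $F(x)=b^{-1}\sum_ie^{bx_i}$, whose tail is at least a constant times $t^{-\kappa/b}$. ∎

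**Remark 9.** The Rosenblatt map cannot replace this construction. Let $Z$ be standard Gaussian, with marginal distribution function $\Phi$. Put $X_2=Z_2+\sin e^{1/\Phi(Z_1)}$ and $X_i=Z_i$ for $i\ne2$. The density is smooth and positive, and the tails are sub-Gaussian.

On $(0,1)^q$, the Rosenblatt map has $T_2(u)=\Phi^{-1}(u_2)+\sin e^{1/u_1}$. For $u_1<1/(3\log l)$, the phase has a monotone derivative of modulus at least $l^3$. Integration by parts shows that the sine has variance $\frac12+o(1)$ on each cell in this range. Thus $v_n\ge1/(Cn\log n)$ for $F(x)=x_2$ and large $n$, whereas Corollary 8 gives $\alpha^*=1+1/q$.

### 3.3 The Exact Threshold for Standard Distributions

For the usual input models, condition (1) is sharp.

**Theorem 10.** Let $X$ have independent exponential components, or a density $e^{-W}$ on $\mathbb R^q$ with $W\in C^2$ and $\nabla^2W\succeq cI$, $c>0$. Let $\mathcal P$ be the class of $C^1$ functions with polynomially bounded gradient.

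(i) Let $a:[1,\infty)\to(0,\infty)$ be $C^1$, with $ta'(t)/a(t)$ bounded and nonpositive. There is an admissible map with
$$v_n=O\bigl(n^{-1-1/q}a(\log n)^2\bigr)\qquad\text{for all }F\in\mathcal P$$
if and only if $\int_1^\infty a(t)\,dt=\infty$.

(ii) There is a continuous injective sampling map, whose range omits only a null set, such that every $F\in\mathcal P$ satisfies $v_n=O(n^{-1-2/q})$ if $q\ge3$. If $q=2$, then $v_n=O(n^{-2}\log^Cn)$.

The maps constructed and their inverses are $C^1$ outside closed null sets. The constants depend on $F$ only through the polynomial bound on its gradient.

In particular, admissible maps attain $n^{-1-1/q}\log^{-2}n$, and no larger power of the logarithm.

*Proof.* Necessity in (i) follows from (1) with $F(x)=(1+|x|^2)^{1/2}$. We turn to the constructions. Put $t=t(u)=1+\log(1/\rho(u))$.

**Step 1: a reference law.** Let $\nu$ have density $e^{-\|y\|}/q!$ on the orthant. We will construct a locally Lipschitz injection $y:[0,1)^q\to[0,\infty)^q$ such that $y(U)$ has law $\nu$, $y_i=0$ exactly when $u_i=0$, and, for each $k\ge0$,
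$$(1+\|y\|)^k|Dy|\le C_k\Bigl(\frac{a(t)}{\rho}+\frac{t^{k+1}}{\sigma}\Bigr)\quad\text{almost everywhere}. \tag{8}$$
For (i), $y$ will be a homeomorphism onto the orthant. For (ii), the first term of (8) will be absent.

To pass from $\nu$ to $X$, use the representation of Rényi (1953). Map $y$ to the vector $x$ with the same ordering of coordinates and with order statistics
$$x_{(j)}-x_{(j-1)}=\frac{y_{(j)}-y_{(j-1)}}{q-j+1},\qquad x_{(0)}=y_{(0)}=0. \tag{9}$$
This is a piecewise linear homeomorphism with Jacobian $1/q!$ and $|x|_1=\|y\|$. It preserves each coordinate face and carries $\nu$ to independent unit exponentials. Rescaling gives any rates.

The increasing map from an exponential to a half-normal variable is Lipschitz, because the half-normal hazard rate is bounded away from zero. Apply it to each coordinate, and extend the resulting map to $(-1,1)^q$ by reflections. This samples the standard Gaussian. By Theorem 3(i) and (iii), a Lipschitz diffeomorphism then gives $e^{-W}$. All these operations preserve (8) up to constants.

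**Step 2: coordinates.** On $[0,1)^q$, let $m=\min_iu_i$, $M=\max_iu_i$ and $s=M-m=\sigma-\rho$. Write $u=M\mathbf 1-s\zeta$, where $\min_i\zeta_i=0$ and $\max_i\zeta_i=1$. For uniform $u$, the pair $(s,\rho)$ has density $q(q-1)s^{q-2}$ on $\{s\ge0,\ \rho>0,\ s+\rho\le1\}$. It is independent of $\zeta$.

Similarly, a point with law $\nu$ can be written as $R(\mathbf 1-\tau\zeta)$ with independent $R,\tau,\zeta$. Here $R$ is gamma with shape $q$, $\tau^{q-1}$ is uniform on $[0,1]$, and $\zeta$ has the same law as before.

We will choose a level function $z=z(s,\rho)\in(0,1]$. Let $R(z)$ be the decreasing function that carries the law of $z$ to the gamma law. Let $\tau^{q-1}$ be the conditional distribution function of $s$ given $z$. Then
$$y(u)=R(z)(\mathbf 1-\tau\zeta)=R(z)\Bigl[\mathbf 1-\frac\tau s(M\mathbf 1-u)\Bigr] \tag{10}$$
has law $\nu$.

Two facts about gamma quantiles will be used. If the density of $z$ is comparable to $z^{q-1}$ near zero, then
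$$R(z)\le C\log(1/z),\qquad |R'(z)|\le C/z \tag{11}$$
near zero. Indeed, the gamma density and the gamma tail at $R(z)$ are both comparable to $z^q$. If the density of $z$ is a constant times $(1-z)^{q-1}$ near one, then $R$ is Lipschitz there and $R(1)=0$. Indeed, the $q$-th root of the gamma distribution function is $C^1$ with positive derivative at zero.

**Step 3: the map for (ii).** Take $z=(\rho+\sigma)/2=1-(m+M)/2$. Given $z$, the variable $s$ has density proportional to $s^{q-2}$ up to $2\min\{z,1-z\}$. Hence
$$\tau=\frac{s}{2\min\{z,1-z\}},$$
and $z$ has density $q(2\min\{z,1-z\})^{q-1}$.

The map (10) is injective. Away from the origin, $\tau=1$ exactly when $m=0$, which gives the condition on coordinate faces. The range omits only the points with $\min_iy_i=0$ and $\|y\|\ge R(1/2)$.

Near the origin, the bracket in (10) is homogeneous of degree zero and has derivative $O(1/(1-z))$. So $y$ is Lipschitz there. Elsewhere, (11) and $\sigma/2\le z\le\sigma$ give $\|y\|\le Ct$ and $|Dy|\le Ct/\sigma$. This is (8) without its first term.

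**Step 4: the map for (i).** We add a very thin layer along the missing faces, in which $y$ tends slowly to infinity. Put $I(t)=e+\int_1^ta$, which tends to infinity. Define $\psi$ near zero by
$$\psi\bigl(1/I(t)\bigr)=e^{1-t}.$$
We have $I(t)\le Ct$, $a(t)\ge t^{-C}/C$ and $|a'|\le Ca$. Differentiating shows that $\psi$, $\psi'$ and $|\psi''|$ are at most $Ct^Ce^{-t}$ at $z=1/I(t)$. They are therefore $O(z^p)$ for every $p$.

Extend $\psi$ to a $C^2$ function on $(0,1]$ with $\psi'>0$, with $\psi(z)<z$ for $z<1$, and with $\psi(z)=2z-1$ for $z\ge3/4$. Take
$$z=\min\{\sigma,\psi^{-1}(\rho)\},\qquad\text{equivalently}\qquad \rho=\max\{z-s,\psi(z)\}.$$
For given $z$, the variable $s$ ranges over $[0,1-\psi(z)]$. Put $s_0=z-\psi(z)$. Then $\partial\rho/\partial z$ equals $1$ for $s<s_0$ and $\psi'(z)$ for $s>s_0$. Define
$$N(z,s)=\min\{s,s_0\}^{q-1}+\psi'(z)\bigl(s^{q-1}-s_0^{q-1}\bigr)_+,\qquad N_*(z)=N(z,1-\psi(z)).$$
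The density of $z$ is $qN_*(z)$, and $\tau^{q-1}=N/N_*$.

For each $z<1$, the map $s\mapsto\tau$ is an increasing bijection onto $[0,1]$, and $\tau=1$ exactly when $m=0$. So (10) is a bijection onto the orthant that preserves the coordinate faces. It is continuous by the estimates below. It is proper because $z\to0$ as $\rho\to0$. Hence it is a homeomorphism.

We verify (8) in four regions. Fix a sufficiently small $z_0>0$.

- **$z\ge3/4$.** Here $1-z=\max\{m,M/2\}$ and $N_*=(2^q-1)(1-z)^{q-1}$. The bracket in (10) is homogeneous of degree zero, so $y$ is Lipschitz as in Step 3.

- **$z_0\le z\le3/4$.** Both $s_0$ and $\rho$ are bounded away from zero, and $\tau/s$ does not depend on $s$ for $s\le s_0$. All factors in (10) are bounded and Lipschitz.

- **$z<z_0$ and $s\le s_0$.** Now $z=\sigma$, $N_*\asymp z^{q-1}$ and $|N_*'|\le Cz^{q-2}$. Thus $\tau/s=N_*^{-1/(q-1)}$ is $O(1/z)$, with derivative $O(1/z^2)$. Also $|M\mathbf 1-u|\le Cz$. By (11), $\|y\|\le Ct$ and $|Dy|\le Ct/\sigma$.

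- **$z<z_0$ and $s>s_0$.** Now $z=1/I(t)$ and $\rho=\psi(z)\le\sigma/2$. Hence $s\ge\sigma/2$ and $|D\zeta|\le C/\sigma$. Moreover,
$$1-\tau^{q-1}=\frac{\psi'(z)\bigl[(1-\psi(z))^{q-1}-s^{q-1}\bigr]}{N_*(z)} .$$
This quantity and its partial derivatives in $z$ and $s$ are $O(z)$. So $|D\tau|\le C(1+|Dz|)$, and (11) gives
$$|Dy|\le C\Bigl(\frac{|Dz|}z+\frac R\sigma\Bigr)\le C\Bigl(\frac{a(t)}{I(t)\rho}+\frac t\sigma\Bigr).$$
Finally, $\|y\|=R\le C\log I(t)\le Ct$, and $(\log I)^k/I$ is bounded. This gives (8).

Both maps are piecewise $C^1$. Their Jacobians do not vanish on the pieces, since they carry one positive continuous density to another.

**Step 5: the variance.** For $F\in\mathcal P$, the gradient of $F\circ T$ is bounded by the right side of (8) for some $k$. Apply Lemma 2(ii), with $h=1/l$ and $t_h=1+\log l$.

The variable $\rho$ has a bounded density. Also, $a(t)\le a(t_h)$ for $t\ge t_h$, and $a(t)\le(t_h/t)^Ca(t_h)$ for $t\le t_h$. The first term of (8) therefore contributes at most
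$$C\int_0^1\min\{\rho,h\}^2\frac{a(t)^2}{\rho^2}\,d\rho\le Ch\,a(t_h)^2 .$$

The second term contributes at most
$$C\int_{\mathcal U}\min\{\rho,h\}^2\,t^{2k+2}\sigma^{-2}.$$
For $q\ge3$, this is $O(h^2)$ by Hölder's inequality, because $\sigma^{-2}\in L^{5/4}$ and $t$ has moments of all orders. For $q=2$, use $\rho\le\sigma$ and the fact that $x^2(1+\log(1/x))^{2k+2}$ is comparable to an increasing function on $(0,1]$. The bound is then $O(h^2t_h^{2k+3})$.

These estimates prove (ii). They also prove (i), because $a$ decays at most polynomially and $a(t_h)\asymp a(\log n)$. ∎

On the orthant, the map in (ii) is a homeomorphism between the interiors. The lower bound in that case thus depends on pairing the closed orthant with a half-open cube. On $\mathbb R^q$ there is no such choice, and every homeomorphism pays the factor $n^{1/q}$, up to logarithms.

### 3.4 Complexity

Consider the iteration of Amici et al. (2026). It estimates $f$ at $\theta_k$ and $\theta_k\pm\Delta_ke_i$, interpolates a diagonal quadratic, and minimizes this model over the ball of radius $\Delta_k$. Let $g_k$ be the model gradient. A step is accepted if the estimated decrease is at least $\eta\in(0,1)$ times the predicted decrease and $\Delta_k\le\tilde\eta|g_k|$. The radius is then multiplied by $\overline\gamma>1$, subject to a cap. Otherwise it is multiplied by $\underline\gamma<1$.

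We use fresh samples at every point and prescribe their number. Given $\alpha,\delta>0$, let $N_k$ be the least size of the form $\bar nl^q$ with
$$N_k\ge\bigl(k^{1+\delta}\Delta_k^{-4}\bigr)^{1/\alpha}.$$
This is the order imposed by their sampling rule with $\lambda_k=k^{(1+\delta)/\alpha}$ and $\gamma=2/\alpha$. The next argument is theirs and that of Ha et al. (2025). We include it to show that only the variance exponent matters.

**Theorem 11.** Let $f$ be bounded below with Lipschitz gradient, and suppose $v_n\le Cn^{-\alpha}$ uniformly in $\theta$. Almost surely, the number of evaluations before $|\nabla f(\theta_k)|\le\epsilon$ is
$$O\bigl(\epsilon^{-2-(6+2\delta)/\alpha}\bigr)\qquad\text{as }\epsilon\to0 .$$

*Proof.* By Chebyshev's inequality, each estimation error at iteration $k$ exceeds $\xi\Delta_k^2$ with probability at most $C\xi^{-2}k^{-1-\delta}$. By the Borel–Cantelli lemma, the errors are almost surely $o(\Delta_k^2)$.

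From some iteration $K$ on, the model Hessian is therefore bounded and $|g_k-\nabla f(\theta_k)|\le C\Delta_k$. The predicted decrease is at least $\frac12|g_k|\min\{\Delta_k,|g_k|/C\}$, and it differs from the estimated decrease by at most $C\Delta_k^2$. After enlarging $K$, there is a $c>0$ with two properties:

- every accepted step decreases $f$ by at least $c\Delta_k^2$;
- every step with $\Delta_k\le c|\nabla f(\theta_k)|$ is accepted.

Radii decrease geometrically during rejections, so the first property gives $\sum_k\Delta_k^2<\infty$. The second gives $\Delta_k\ge\min\{\Delta_K,\underline\gamma c\epsilon\}$ for $k\ge K$, until the gradient norm falls to $\epsilon$. Hence there are $O(\epsilon^{-2})$ iterations, and each costs $O(\epsilon^{-(6+2\delta)/\alpha})$ evaluations. ∎

### 3.5 Comparison with SASTRO-DF

Table 1 compares variance exponents, ignoring factors $n^{o(1)}$. We impose growth conditions on $\nabla F$, which is also what the calculation in Amici et al. (2026) uses.

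**Table 1.** Variance exponents for $q\ge2$. Theorem 11 turns an exponent $\alpha$ into the complexity exponent $2+6/\alpha$, up to an arbitrarily small loss.

| Input | Growth of $\nabla F$ | Amici et al. (2026) | Optimum over admissible maps |
|---|---|---|---|
| Independent exponential or Gaussian | Polynomial | $1+1/q$ | $1+1/q$ |
| Independent Gaussian | Exponential | $1+1/q$ | $1+1/q$ |
| Independent exponential, rate $\kappa$ | Exponential, rate $b<\kappa/2$ | $1+(1-2b/\kappa)/q$ | $1+\min\{1/q,1-2b/\kappa\}$ |
| Any regular density with all moments | Polynomial | Not covered in general | $1+1/q$ |
| Any regular density with tail index $2<r<\infty$ | Bounded | Not covered | $1+\min\{1/q,1-2/r\}$ |

Three of their four exponents for unbounded inputs are thus optimal, and the fourth can be improved. For example, when $q=2$ and $b=\kappa/4$, the complexity exponent falls from $6.8$ to $6$.

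With the map of Theorem 10(ii), Gaussian and exponential inputs with polynomially growing gradients have complexity exponent $(8q+4)/(q+2)$ instead of $(8q+2)/(q+1)$. Amici et al. (2026) obtain this smaller exponent only for bounded inputs.

## 4 Implementation

The map of Theorem 7 requires solving an optimal transport problem, and we make no claim about that cost. The map of Theorem 10(ii) is explicit. The following procedure turns a stratified point of $(-1,1)^q$ into a standard Gaussian vector.

**Algorithm 1.**

1. Store the signs of the $u_i$ and replace each $u_i$ by $|u_i|$.
2. Set $M=\max_iu_i$ and $z=1-(M+\min_iu_i)/2$.
3. Set $p=(2z)^q/2$ if $z\le1/2$, and $p=1-(2-2z)^q/2$ otherwise.
4. Let $R$ be the upper $p$-quantile of the gamma law with shape $q$.
5. Set $y=R\,[\mathbf 1-(M\mathbf 1-u)/(2\min\{z,1-z\})]$ and compute $x$ from (9).
6. Return the values $\Phi^{-1}(1-e^{-x_i}/2)$ with the stored signs.

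Each point requires one sort and $q+1$ scalar quantiles. The strata, allocation and weights of SASTRO-DF are unchanged. We report no numerical experiments.

## 5 Conclusions

For a fixed homeomorphism and a uniform, equally sampled grid, the best variance exponent for Lipschitz integrands of a regular unbounded input depends only on its dimension and tail index. Dependence and roughness of the density do not affect it. The ceiling $1+1/q$ is topological for Gaussian inputs, since omitting a null set removes it. For densities with sufficiently deep troughs, it holds for every sampling map.

Two questions remain. We do not know whether the arbitrarily slow factor $\omega(n)$ in Theorem 7 can be removed. We also lack a characterization of the unbounded laws for which some sampling map attains the exponent $1+2/q$.
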